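# LAYERED SPARSITY CHARACTERIZES AUDITING HARDNESS: A CONVERSE AND TIGHT QUERY LAWS AT FIXED HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auditing $M$ occupancy-separated policies with $b$-sparse exact signatures is known to take $\Omega(M/b)$ queries. We extend this bound to a layered form of sparsity and prove a converse. For every separated family, every number $k$ of query rounds, and both exact and sampled responses, layered sparsity determines the query complexity up to a factor $O(\log M)$. This factor cannot be removed. We then determine the worst case at effective horizon $H$ and radius $r$. For fixed $k\ge2$, large $H$ and $1/r$, and sufficiently large $M$, it is $\Theta(H(M/(Hr))^{1/k})$ exact queries or $\Theta(H(M/r^2)^{1/k})$ sample queries. Hardness exponential in occupancy Rashomon capacity therefore occurs at a fixed horizon. At discount $\gamma$, it persists when $\gamma^k>2r$ and disappears when $\gamma^k<2r$.

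## 1 INTRODUCTION

An auditor who knows which near-optimal policies might have been deployed still has to find out which one was. It can evaluate the policy on a batch of states, inspect the responses, and choose another batch. Which property of the candidates determines the cost of this process, and how large can that cost be?

Anonymous (2027, Theorem 5) gives a sufficient condition for hardness. Suppose that $M$ candidates have separated occupancies and that at most $b$ of them depart from a background response at each state. Then $n$ exact queries succeed with probability at most $(nb+1)/M$. That work notes that the condition does not describe every hard family and that approximate agreement cannot be substituted for it. Its hard instance also has horizon $H=16M$, so its exponential bound in capacity is only linear in the horizon.

Our main result is a necessary and sufficient condition. We let the background depend on a sequence of hints about the deployed policy, one per round. A family is hard if some such sequence predicts the responses well while leaving the policy ambiguous. Constant hints recover $(nb+1)/M$ exactly. Conversely, if no such sequence exists, a greedy auditor succeeds in the same number of rounds.

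We also find the worst-case cost for each fixed number of rounds. At radius $1/H$ and capacity $C$, it is of order $H2^{C/k}$ for exact queries with $k\ge2$, and $H^{1+2/k}2^{C/k}$ for sample queries. The horizon need not grow with $C$. The upper bounds rest on an inequality that compares three occupancies at once. Some limit on rounds is necessary for exponential hardness at fixed horizon, and we locate it near $H\ln(H/2)$. The appendix contains the complete proofs.

## 2 RELATED WORK

Occupancy Rashomon capacity and its conditional lower bounds are developed by Anonymous (2027); see also Shihab et al. (2026). With unrestricted adaptivity, splitting parameters characterize exact learning up to a logarithm of the class size (Bshouty et al., 1996; Servedio & Gortler, 2004). Arunachalam et al. (2026) sharpen that logarithm for randomized learners of Boolean classes. The decision-estimation coefficient plays a related role under noise (Foster et al., 2021). Our characterization is new for a prescribed number of rounds, where parameters designed for unrestricted adaptivity can underestimate the cost exponentially.

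Pointer chasing is the usual source of round hierarchies (Nisan & Wigderson, 1993; Canonne & Gur, 2017), and our hard families combine it with hidden branches. For noiseless identification, Ghuge et al. (2021) obtain $k$-round cost $O_k(M^{1/k}\log M)$ times the fully adaptive optimum. They show that this gap is nearly tight for scenario submodular cover. Combined with the usual $O((H/r)\log M)$ rollout bound, their result gives $O_k(H^2M^{1/k}\log^2M)$ expected exact queries at $r=1/H$. We obtain the tight order $HM^{1/k}$. Our instance-wise guarantee is relative to the best auditor with the *same* number of rounds.

Several of our tools have precedents. Information-based design goes back to Lindley (1956), and the entropy accounting in our converse is that of pinning lemmas (Montanari, 2008; Raghavendra & Tan, 2012). Our chain rule parallels Hellinger subadditivity (Jayram, 2009). Yehudayoff (2020) uses triangular discrimination for pointer chasing. The three-policy inequality extends two-policy simulation arguments (Kakade & Langford, 2002). Its application uses tempered likelihoods (Zhang, 2006) and a distance-weighted potential in the spirit of Tosh & Dasgupta (2017).

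## 3 OCCUPANCY AUDITING IN ROUNDS

The auditor knows a finite MDP with kernel $P$, initial law $\mu_0$, discount $\gamma$, and horizon $H=(1-\gamma)^{-1}$. It also knows a family $\Pi=\{\pi_1,\dots,\pi_M\}$ of stationary policies, with $M\ge2$. Let $d_i(s,a)$ be the normalized discounted occupancy of $\pi_i$. Its state marginal satisfies

$$d_i(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}P(s\mid s',a')\,d_i(s',a').\tag{1}$$

Our upper bounds hold for arbitrary rewards. Our constructions have constant reward, so all their policies are optimal.

**Definition 1** (Separation and capacity). *Fix $r\in(0,1/2)$. The family is separated if $\mathrm{TV}(d_i,d_j)>2r$ for $i\ne j$. Its capacity is the base-two logarithm of the number of radius-$r$ TV balls needed to cover its occupancies.*

A separated family has capacity $\log_2M$. Anonymous (2027) works at $r=1/H$.

Under $\pi_i$, a query at $s$ returns an independent draw from a response law $R_{i,s}$. For a *sample query*, $R_{i,s}=\pi_i(\cdot\mid s)$. For an *exact query*, $R_{i,s}$ is the point mass at the vector $\pi_i(\cdot\mid s)$.

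**Definition 2** (Auditing in $k$ rounds). *A $k$-round auditor submits $k$ batches of queries, each chosen from earlier responses and private randomness. Its budget is the maximum total number of queries. It succeeds on $\pi_i$ if its output is within TV distance $r$ of $d_i$. Let $Q_k(\Pi)$ be the least budget that permits success probability at least $2/3$ on every member.*

Every adaptive auditor with budget $n$ is an $n$-round auditor. For separated families, auditing is equivalent to identifying the index.

We compare response laws by triangular discrimination,

$$\Delta(p,q)=\frac12\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)}.$$

We use the following standard facts (Le Cam, 1986; Topsøe, 2000): $\sqrt\Delta$ is a metric, marginalization does not increase $\Delta$, and

$$\mathrm{TV}^2\le\Delta\le\mathrm{TV},\qquad \Delta(p,q)\le2\Big(1-\sum_x\sqrt{p(x)q(x)}\Big)\le\mathrm{KL}(p\|q).\tag{2}$$

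Between point masses, $\Delta$ is the indicator of disagreement.

## 4 LAYERED SIGNATURES: A LOWER BOUND AND ITS CONVERSE

**Definition 3** (Sparse hint chain). *Let the deployed index $I$ have prior $\mu$. A hint chain consists of finite-valued variables $Z_0,\dots,Z_k$, jointly distributed with $I$, where $Z_0$ is constant and $Z_t$ determines $Z_{t-1}$. It is $\beta$-sparse if there are finitely supported background laws $G_t(Z_t,s)$ such that*

$$\mathbb E\big[\Delta(R_{I,s},G_t(Z_t,s))\,\big|\,Z_{t-1}\big]\le\beta\qquad\text{for all }s\text{ and }1\le t\le k.\tag{3}$$

*Its value is the largest success probability of an occupancy estimate based on $Z_k$ alone. Let $\sigma_k(\mu,\beta)$ be the infimum of the values of $\beta$-sparse chains.*

The background in Equation 3 may use $Z_t$, but the average conditions only on $Z_{t-1}$. This offset reflects the fact that a batch is chosen before its responses arrive.

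**Theorem 4** (Layered-signature bound and converse). *Fix any finite family, either query model, a prior $\mu$, an integer $k\ge1$, and $\beta>0$.*

*(a) Every $k$-round auditor with budget $n$ satisfies*

$$\Pr(\text{success})\le\sigma_k(\mu,\beta)+2\sqrt{n\beta}.$$

*For exact queries, a $\beta$-sparse chain of value $v$ with point-mass backgrounds gives the bound $v+n\beta$.*

*(b) Some $k$-round auditor uses at most $(\ln M)/\beta$ queries in expectation and satisfies*

$$\Pr(\text{success})\ge\sigma_k(\mu,\beta).$$

For (a), we answer round $t$ from the background $G_t$ and compare this experiment with the real one. For (b), we enlarge each batch until no further query adds more than $\beta$ information. The resulting transcripts form a sparse chain. Appendix A.2 gives both arguments.

For a separated $b$-sparse family, take the uniform prior, constant hints, $\beta=b/M$, and $k=n$. Part (a) becomes the earlier bound $(nb+1)/M$. It also allows approximate agreement. If, at every state, all but $b$ action distributions lie within TV distance $\tau$ of a background, sample queries succeed with probability at most $1/M+2\sqrt{n(b/M+\tau)}$.

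Define the *layered sparsity* of a family, in the given query model, by

$$B_k(\Pi)=\sup\{1/\beta:\text{ some prior admits a }\beta\text{-sparse chain of length }k\text{ and value at most }3/5\}.$$

**Corollary 5** (Characterization of hard families). *For every separated family, every $k$, and either query model,*

$$\frac{B_k(\Pi)}{900}\le Q_k(\Pi)\le8800\,B_k(\Pi)\ln M.$$

In particular, the auditing cost of a sequence of separated families is exponential in capacity if and only if its layered sparsity is.

### 4.1 A control showing that the logarithm is needed

Take absorbing states $s\in\mathbb F_2^m$, a uniform initial law, and the $M=2^m$ deterministic policies $\pi_x(s)=\langle x,s\rangle$. Their pairwise occupancy distances equal $1/2$, so they are separated for $r<1/4$. Responses are bits, which gives $Q_k\ge\log_2(2M/3)$.

Given any prior and $\beta$-sparse chain, draw a conditionally independent copy $I'$ of $I$ given $Z_1$. The metric property gives $\mathbb E\Delta(R_{I,s},R_{I',s})\le4\beta$. Averaging over $s$ gives $\Pr(I\ne I')\le8\beta$. The chain therefore has value at least $1-8\beta$, so $B_k\le20$ for every $k$.

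## 5 EXPONENTIAL HARDNESS AT FIXED HORIZON

Let $Q_k^{\rm ex}(M,H,r)$ and $Q_k^{\rm sa}(M,H,r)$ be the suprema of $Q_k(\Pi)$ for exact and sample queries. The suprema range over finite MDPs with horizon $H$ and separated families with at most $M$ members.

**Theorem 6** (Worst-case query laws). *There are absolute constants $c_1,c_2>0$ with the following property. Let $H\ge4k$, $r\le1/80$, and $M\ge(H/r)^{3k}$. Then*

$$\frac{c_1}{k}\,H\Big(\frac{M}{Hr}\Big)^{1/k}\le Q_k^{\rm ex}\le c_2k\,H\Big(\frac{M}{Hr}\Big)^{1/k}\qquad(k\ge2),$$

$$\frac{c_1}{k}\,H\Big(\frac{M}{r^2}\Big)^{1/k}\le Q_k^{\rm sa}\le c_2k\,H\Big(\frac{M}{r^2}\Big)^{1/k}\qquad(k\ge1).$$

*The upper bounds hold for all $k\ge1$, $H\ge1$, and $r<1/2$, under the condition on $M$ alone. The hard families are separated already in their state marginals.*

The lower bounds apply Theorem 4 to the constructions in Appendix A.4.

For the upper bounds, the difficulty is that the auditor cannot sample from the deployed occupancy in a few rounds. It can sample only from candidate occupancies. The next lemma shows that disagreement with one candidate can be measured under the occupancy of another. Put $\delta_s(i,j)=\Delta(R_{i,s},R_{j,s})$ and

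$$(D_{ij},\zeta)=\begin{cases}(\mathrm{TV}(d_i,d_j),\ 2r)&\text{for exact queries},\\(\Delta(d_i,d_j),\ 4r^2)&\text{for sample queries}.\end{cases}$$

Separation gives $\zeta<D_{ij}\le1$ for $i\ne j$.

**Lemma 7** (Three-policy inequality). *For all $i,j,l$, not necessarily distinct,*

$$D_{ij}\le27H\sum_s\big[d_l(s)\,\delta_s(i,j)+d_j(s)\,\delta_s(i,l)\big].$$

Summing over pairs of plausible candidates gives a contraction in each round.

**Lemma 8** (One-round contraction). *Let $\Pi$ be separated, and let $w_j$ be the square root of the likelihood of the responses so far under $\pi_j$. There is a rule for drawing at most $n$ queries, based on these weights, with the following property. For every deployed index $i$, the potential $\Psi=\sum_j(w_j/w_i)D_{ij}$ and its updated value $\Psi'$ satisfy*

$$\mathbb E_i[\Psi'\mid\text{past}]\le\Big(\frac{540H}{n}+e^{-n\zeta/(540H)}\Big)\Psi.$$

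For large $n$, the contraction factor does not depend on $r$. The radius is paid for only once, at the end, which explains its exponent in Theorem 6.

## 6 WHAT CHANGES WITH MORE ROUNDS?

The next theorem covers every $k$ and also tracks the number of actions.

**Theorem 9** (Depth, actions, and rounds). *Let $A\ge2$, $T\ge0$, and $k\ge1$ be integers, and put $g=\lfloor T/k\rfloor$. The following hold in both query models.*

*(a) If $\gamma^T>2r$, some deterministic MDP with $A$ actions has a separated family of at most $M$ deterministic policies with*

$$Q_k(\Pi)\ge\tfrac1{24}\min\{M^{1/k},A^g\}.$$

*(b) If $\kappa=2r-\gamma^{T+1}>0$, every separated family of $M$ policies with $A$ actions satisfies*

$$Q_k(\Pi)\le2kA^g\lceil2\kappa^{-2}\ln(3M)\rceil.$$

**Corollary 10** (Round threshold). *Fix $H$, $r$, and $k$, and let $M\to\infty$. Both worst-case complexities are $\Theta(M^{1/k})$ if $\gamma^k>2r$. Both are $O(\log M)$ if $\gamma^k<2r$.*

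*Proof.* For the first claim, use Theorem 9(a) with $T=k$ and $A=M$, together with the upper bounds of Theorem 6. For the second, use Theorem 9(b) with $T=k-1$. □

At $r=1/H$, the threshold lies between $(H-1)\ln(H/2)$ and $H\ln(H/2)$. Table 1 summarizes the laws at this radius. Its one-round exact entry follows from Theorem 9(a) and the fact that $M-1$ states distinguish $M$ distinct policies.

Table 1: Worst-case queries for separated families of capacity at most $C$ at radius $1/H$. The first two rows assume $H\ge\max\{4k,80\}$ and $C\ge6k\log_2H$.

| Rounds | Exact queries | Sample queries |
|---|---|---|
| $k=1$ | $\Theta(2^C)$ | $\Theta(H^32^C)$ |
| Fixed $k\ge2$ | $\Theta_k(H2^{C/k})$ | $\Theta_k(H^{1+2/k}2^{C/k})$ |
| $k\ge H\ln(H/2)$ | $O_H(C)$ | $O_H(C)$ |

Two actions suffice for exponential hardness if the horizon grows slowly. For an integer $C$, take $A=2$, $T=C$, and $M=2^C$. Theorem 9(a) gives a lower bound of $2^{C/k}/48$ at a horizon $H=O(C/\log C)$. Following the policy's path identifies a member of this family in $C+1$ adaptive queries. Hence no lower bound valid for unrestricted auditors can detect its hardness in $k$ rounds.

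## 7 DISCUSSION AND CONCLUSION

Once the background may change between rounds, sparse signatures account for all the difficulty of auditing a separated family, up to a factor linear in capacity. The MDP structure then limits how sparse a family can be. Rounds determine the exponent of $M$, while the horizon and radius determine its coefficient and the number of rounds at which exponential hardness ends.

The two sides of Theorem 6 differ by $O(k^2)$, so the theorem is tight for fixed $k$ but not uniformly in $k$. We do not determine the worst case for $M<(H/r)^{3k}$, or at the boundary $\gamma^k=2r$. All our bounds count queries in a known MDP and make no claim about running time.

## A ADDITIONAL PROOF DETAILS

### A.1 A harmonic-mean inequality

Let $F_m(a_1,\dots,a_m)=m/\sum_u a_u^{-1}$, with value zero if an argument is zero. This function is continuous, concave, and positively homogeneous on the nonnegative orthant. Direct calculation gives $\Delta(p,q)=1-\sum_xF_2(p(x),q(x))$.

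**Lemma 11** (Loss of harmonic overlap). *For $a_1,\dots,a_m\ge0$ and distributions $p_1,\dots,p_m$ on a finite set,*

$$F_m(a)-\sum_xF_m\big(a_1p_1(x),\dots,a_mp_m(x)\big)\le2m\,\big(\min_ua_u\big)\sum_{u<v}\Delta(p_u,p_v).$$

*Proof.* By continuity, assume that all entries are positive. Put $\lambda_u=a_u^{-1}/\sum_va_v^{-1}$. At a fixed $x$, write $p_u=p_u(x)$, $\bar p=\sum_u\lambda_up_u$, and $h=(\sum_u\lambda_u/p_u)^{-1}$. Expanding $\bar p/h-1$ gives

$$\bar p-h=h\sum_{u<v}\lambda_u\lambda_v\frac{(p_u-p_v)^2}{p_up_v}\le\sum_{u<v}\frac{(p_u-p_v)^2}{p_u+p_v}.$$

The inequality uses $1/h\ge\lambda_u/p_u+\lambda_v/p_v\ge\lambda_u\lambda_v(p_u+p_v)/(p_up_v)$. The left side of the lemma equals $F_m(a)\sum_x(\bar p-h)$, and $F_m(a)\le m\min_ua_u$. □

Consider two laws $\mathsf P,\mathsf Q$ of a finite sequence $X_0,\dots,X_n$ under which $X_0$ has the same distribution. Apply the case $m=2$ to each history, taking its two probabilities as $a_1,a_2$. Summing over histories and telescoping over time gives

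$$\Delta(\mathsf P,\mathsf Q)\le4\,\mathbb E_{\mathsf Q}\sum_{u=1}^n\Delta\big(\mathsf P(X_u\mid X_{<u}),\mathsf Q(X_u\mid X_{<u})\big).\tag{4}$$

### A.2 Hint chains and minimax auditors

*Proof of Theorem 4(a).* Fix a $\beta$-sparse chain and the auditor's random seed. Extend the auditor to all response sequences while respecting its budget, and pad short transcripts with dummy responses.

Draw $X_0=(I,Z_k)$. Under $\mathsf P$, answer each query at $s$ with a fresh draw from $R_{I,s}$. Under $\mathsf Q$, answer it in round $t$ with a fresh draw from $G_t(Z_t,s)$.

Under $\mathsf Q$, the responses before round $t$ are generated using only $Z_{t-1}$. The batch $S_t$ is therefore independent of $(I,Z_t)$ given $Z_{t-1}$. Equation 3 yields

$$\mathbb E_{\mathsf Q}\sum_{t=1}^k\sum_{s\in S_t}\Delta(R_{I,s},G_t(Z_t,s))\le\beta\,\mathbb E_{\mathsf Q}\sum_t|S_t|\le n\beta.\tag{5}$$

Equations 2 and 4 now give $\mathrm{TV}(\mathsf P,\mathsf Q)\le2\sqrt{n\beta}$. Under $\mathsf Q$, the output is independent of $I$ given $Z_k$, so its success probability is at most the value of the chain. Average over seeds and take the infimum over chains.

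If responses and backgrounds are point masses, the two runs coincide unless some query in the background run receives an incorrect response. By Equation 5, this has probability at most $n\beta$. □

*Proof of Theorem 4(b).* Let $Z_{t-1}=z$ be the transcript so far. Build a list of states, initially empty, and let $Y$ denote its still unobserved responses. Append a state $s$ whenever a fresh response $Y_s$ has conditional mutual information

$$\mathrm{MI}(I;Y_s\mid Y,Z_{t-1}=z)>\beta.$$

This quantity averages over $Y$, so building the list requires no queries. By the chain rule, a list of length $\ell$ carries at least $\ell\beta$ information about $I$. The process therefore terminates. Submit the list as batch $t$ and set $Z_t=(Z_{t-1},Y)$.

Take $G_t(Z_t,s)=\mathbb E[R_{I,s}\mid Z_t]$. The stopping condition says that

$$\mathbb E\big[\mathrm{KL}(R_{I,s}\|G_t(Z_t,s))\mid Z_{t-1}\big]\le\beta\quad\text{for every }s.$$

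By Equation 2, the transcripts form a $\beta$-sparse chain. The auditor observes $Z_k$ and can attain the value of this chain, which is at least $\sigma_k(\mu,\beta)$. If $N$ is its total number of queries, summing the information over rounds gives $\beta\,\mathbb EN\le\mathrm{MI}(I;Z_k)\le\ln M$. □

*Proof of Corollary 5.* Given a chain of value at most $3/5$, success probability $2/3$ requires $2\sqrt{n\beta}\ge1/15$. This proves the lower bound. It also shows that $B=B_k(\Pi)$ is finite, since sufficiently many queries at every state identify the policy. Constant hints under the uniform prior give $B\ge1$.

Set $\beta=1/(2B)$. Every $\beta$-sparse chain then has value greater than $3/5$. For each prior, Theorem 4(b) gives success probability at least $3/5$ with at most $2B\ln M$ expected queries. Abort before exceeding $40B\ln M$ queries. By Markov's inequality, the success probability remains at least $11/20$.

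There are finitely many deterministic $k$-round auditors with this budget that output an index. The minimax theorem gives a mixture with success probability at least $11/20$ on every index. Run 220 independent copies in parallel and return the most frequent index. Hoeffding's inequality bounds the error by $e^{-2\cdot220/400}<1/3$. □

### A.3 Occupancy comparison and the upper bounds

*Proof of Lemma 7.* Let $F$ be the minimum of three arguments for exact queries, and let $F=F_3$ for sample queries. Define

$$U=\sum_{s,a}F\big(d_i(s,a),d_j(s,a),d_l(s,a)\big),\qquad U_S=\sum_sF\big(d_i(s),d_j(s),d_l(s)\big).$$

In both cases $F$ is homogeneous and superadditive, with $F(1,1,1)=1$. Equation 1 gives $U_S\ge1-\gamma+\gamma U$. Equivalently,

$$1-U\le H(U_S-U).\tag{6}$$

Put

$$E=\sum_s\min\{d_i(s),d_j(s),d_l(s)\}\,[\delta_s(i,j)+\delta_s(i,l)].$$

It suffices to prove $D_{ij}\le27HE$.

For exact queries, a state contributes zero to $U_S-U$ if the three policies agree there. Otherwise it contributes at most the smallest of its three occupancies. Thus $U_S-U\le E$. Since $\mathrm{TV}(d_i,d_j)\le1-U$, Equation 6 proves the claim.

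For sample queries, the metric property gives $\delta_s(j,l)\le2\delta_s(i,j)+2\delta_s(i,l)$. Lemma 11 therefore yields $U_S-U\le18E$. The weighted harmonic–arithmetic mean inequality gives $F_3(a,b,c)\le\frac23F_2(a,b)+\frac13c$. Hence $1-U\ge\frac23\Delta(d_i,d_j)$, and Equation 6 again proves the claim. □

*Proof of Lemma 8.* Put $\Phi_c=\sum_jw_jD_{cj}$. Choose an index $c$ minimizing this quantity and write $\Phi=\Phi_c$. Almost surely $w_i>0$, and $\Phi\le\Phi_i=w_i\Psi$. If $\Phi=0$, only $i$ has positive weight, so $\Psi=0$ and no queries are needed. Otherwise define

$$\nu(s)=3d_c(s)+\frac1\Phi\sum_jw_j\big(d_j(s)-3d_c(s)\big)_+.$$

The inequality $(a-3b)_+\le(a-b)^2/(a+b)$ gives $\sum_s(d_j(s)-3d_c(s))_+\le2D_{cj}$. Thus $\nu$ has total mass at most five. Query $n$ independent states drawn from its normalization.

For $W\subseteq[M]$, write $w(W)=\sum_{l\in W}w_l$. The definition of $\nu$ gives

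$$\sum_{l\in W}w_ld_l(s)\le\max\{w(W),\Phi\}\,\nu(s).\tag{7}$$

Define

$$\varepsilon_j=\sum_s\nu(s)\delta_s(i,j),\qquad W_\varepsilon=\{j\ne i:\varepsilon_j\le\varepsilon\},\qquad f(\varepsilon)=\sum_{j\in W_\varepsilon}w_jD_{ij}.$$

Suppose $w(W_\varepsilon)>0$. Multiply Lemma 7 by $w_jw_l$ and sum over $j,l\in W_\varepsilon$. The two terms on the right have equal sums. Applying Equation 7 and dividing by $w(W_\varepsilon)$ gives

$$f(\varepsilon)\le54H\varepsilon\max\{w(W_\varepsilon),\Phi\}.$$

Separation gives $f(\varepsilon)>\zeta w(W_\varepsilon)$. For $\varepsilon\le\zeta/(54H)$, the maximum must therefore equal $\Phi$, and

$$f(\varepsilon)\le54H\varepsilon\,\Phi_i.\tag{8}$$

Equation 8 also holds when $w(W_\varepsilon)=0$. For larger $\varepsilon$, we use $f(\varepsilon)\le\Phi_i$.

One query multiplies $w_j/w_i$ by a factor with mean $\mathbb E_s\sum_y\sqrt{R_{i,s}(y)R_{j,s}(y)}$. By Equation 2 and the mass bound on $\nu$, this mean is at most $1-\varepsilon_j/10$. Independence gives

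$$\mathbb E_i[\Psi'\mid\text{past}]\le\frac1{w_i}\sum_jw_jD_{ij}e^{-n\varepsilon_j/10}=\frac1{w_i}\int_0^\infty f(\varepsilon)\frac n{10}e^{-n\varepsilon/10}\,d\varepsilon.$$

Split the integral at $\zeta/(54H)$. The lower part contributes at most $(540H/n)\Psi$, and the upper part at most $e^{-n\zeta/(540H)}\Psi$. □

*Proof of the upper bounds in Theorem 6.* Put $y=(M/(Hr))^{1/k}$ for exact queries and $y=(M/r^2)^{1/k}$ for sample queries. The condition on $M$ gives $y\ge r^{-3}$.

Take $n=\lceil3780Hy\rceil$ and $x=n/(540H)\ge7y$. Since $\zeta\ge r^2$, we have $\zeta x\ge x^{1/3}$, and hence $e^{-\zeta x}\le6/x$. The factor in Lemma 8 is at most $7/x\le1/y$. Initially $\Psi\le M$, so after $t$ rounds $\mathbb E_i\Psi\le My^{-t}$.

For sample queries, run $k$ rounds and return an index of largest weight. An error implies $\Psi>4r^2$, whereas $\mathbb E_i\Psi\le r^2$. The error probability is at most $1/4$.

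For exact queries, the weights are indicators of consistency. After $k-1$ rounds, the expected number of incorrect survivors is at most $My^{1-k}/(2r)=Hy/2$. With probability at least $3/4$, there are at most $2Hy$ of them; otherwise abort. Any $m$ distinct policies can be distinguished by $m-1$ states chosen in advance: repeatedly add a state that splits a remaining response class. A final batch of at most $2Hy$ queries therefore identifies the policy. □

### A.4 Hard families and constants

*Proof of the exact lower bound in Theorem 6.* Write $\Lambda=H(M/(Hr))^{1/k}$ and $L=\lfloor H/(4k)\rfloor$. We build a tree of blocks with levels $0,\dots,k$.

- A block at level $0$ or $k$ is a corridor with one state.
- A block at level $1$ has $\lfloor1/(8r)\rfloor$ corridors of length $L$.
- Every other block has one corridor of length $L$.

Let $b_j$ be the number of states in a level-$j$ block. Put $z_0=z_k=1$, $z_1=H/r$, and $z_j=H$ otherwise. Then $z_j/(128k)\le b_j\le z_j$ and $\Lambda^k=M\prod_jz_j$.

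For $j<k$, let $m_j$ be the largest multiple of $b_j$ not exceeding $\Lambda/(2z_{j+1})$. Since $\Lambda\ge(H/r)^3\ge2z_jz_{j+1}$, we have $m_j\ge\Lambda/(4z_{j+1})$. Set $m_k=2$.

Each state of a level-$j$ block has $m_j/b_j$ exit actions. Each of the block's $m_j$ state–exit pairs leads to its own child block, or to its own absorbing leaf when $j=k$. Entering a block selects the start of a uniformly random corridor. Action $0$ advances along the corridor and leads to an absorbing dead state at its end. Unused actions behave like $0$. The process starts at level $0$.

A policy is indexed by $x=(x_0,\dots,x_k)$, where $x_j$ is a state–exit pair. It takes exit $x_j$ in the block addressed by $(x_0,\dots,x_{j-1})$ and plays $0$ everywhere else. There are $\prod_jm_j\le2^{1-k}M\le M$ policies.

Policy $x$ reaches leaf $x$ with probability at least $8r$, within $(k+1)L\le H/2$ steps. Bernoulli's inequality gives $\gamma^{(k+1)L}\ge1/2$, so this leaf has occupancy at least $4r$. No other member reaches it. The family is therefore separated.

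Choose $x$ uniformly and let $Z_t=(x_0,\dots,x_{t-1})$. At levels $j<t$, use the true response as background, since $Z_t$ determines it. Everywhere else, use the response corresponding to action $0$. A departure at a fixed state of level $j\ge t$ prescribes both $x_{j-1}$ and the state component of $x_j$. Given $Z_{t-1}$, it has probability at most

$$\frac1{m_{j-1}b_j}\le\frac{512k}{\Lambda}.$$

The chain has value $1/2$, because $x_k$ remains unknown. The point-mass case of Theorem 4(a) gives $Q_k\ge\Lambda/(3072k)$. □

*Proof of the sample lower bound in Theorem 6.* Put

$$\theta=80r\le1,\qquad y=\Big(\frac M{2\theta^2}\Big)^{1/k},\qquad m=\lfloor y\rfloor,\qquad m'=\lfloor\theta^2y\rfloor.$$

The condition on $M$ gives $\theta^2y\ge1$. Let $X=[m]^{k-1}\times[m']$. The states are the prefixes of words in $X$ and absorbing goals $g_x$ for $x\in X$. The process starts at the empty word. At a proper prefix, playing a valid next letter appends it. At a full word $x$, action $1$ leads to $g_x$. All other actions, including $0$, leave the state unchanged.

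For $x\in X$ and $e\in\{0,1\}$, policy $(x,e)$ plays the next letter with probability $k/H$ at each proper prefix of $x$. At $x$, it plays $1$ with probability $(1+e\theta)/H$. In all remaining cases it plays $0$. There are $2m^{k-1}m'\le M$ policies.

A geometric waiting time $W\ge1$ with success probability $v/H$ satisfies $\mathbb E\gamma^W=\phi(v)$, where $\phi(v)=\gamma v/(1+\gamma v)$. The occupancy of $g_x$ under $(x,e)$ is therefore

$$\phi(k)^k\,\phi(1+e\theta).$$

Since $\gamma\ge3/4$, we have $\phi(k)^k\ge\exp(-4/3)>1/4$, $\phi(1)\ge3/7$, and $\phi'\ge1/9$ on $[1,2]$. Policies with different words are at distance at least $3/28>2r$. The two policies with the same word are at distance at least $\theta/36>2r$.

Use the uniform prior and $Z_t=(x_1,\dots,x_t)$. At goals and at words shorter than $t$, use the true response law as background.

For $t<k$, use action $0$ at the remaining states. A departure at a fixed such state prescribes $x_t$, so its conditional probability is at most $1/m$. Its discrimination is at most $2k/H$.

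For $t=k$, use the response law of $(x,0)$. A departure at a fixed full word has conditional probability at most $1/m'$. Its discrimination is at most

$$\Delta\big(\mathrm{Ber}(1/H),\mathrm{Ber}((1+\theta)/H)\big)\le\frac{\theta^2}{2H^2}\Big(\frac H2+1\Big)\le\frac{\theta^2}H.$$

Since $m\ge y/2$ and $m'\ge\theta^2y/2$, the chain is $4k/(Hy)$-sparse. Its value is $1/2$, so Theorem 4(a) gives $Q_k\ge Hy/(576k)$. Finally, $y\ge(M/r^2)^{1/k}/12800$. □

### A.5 The round threshold

Exact queries simulate sample queries. It therefore suffices to prove (a) for exact queries and (b) for sample queries.

*Proof of Theorem 9(a).* The states are words of length at most $kg+1$ over $\{0,\dots,A-1\}$. The process starts at the empty word, each action appends its letter, and the longest words are absorbing. Choose a set $X$ of

$$m=\min\{\lfloor(M/2)^{1/k}\rfloor,A^g\}$$

words of length $g$. For $x=(x_0,\dots,x_k)\in X^k\times\{0,1\}$, the policy spells out the concatenated word and plays $0$ off its path. There are $2m^k\le M$ policies. From time $kg$ onward, each uses state-action pairs visited by no other member. Pairwise distances are thus at least $\gamma^{kg}\ge\gamma^T>2r$.

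Take the uniform prior and $Z_t=(x_0,\dots,x_{t-1})$. Use the true response as background at words shorter than $tg$, and action $0$ elsewhere. A departure at a fixed state prescribes $x_{t-1}$, so the chain is $1/m$-sparse. Its value is $1/2$. Theorem 4(a) gives

$$Q_k\ge m/6\ge\tfrac1{24}\min\{M^{1/k},A^g\}.\qquad\square$$

*Proof of Theorem 9(b).* Simulate $N=\lceil2\kappa^{-2}\ln(3M)\rceil$ independent trajectories in parallel. In each round, grow a tree of depth $g$ from each trajectory's current state. Each internal node has one child per action, drawn independently from the known kernel. The tree has at most $2A^g$ nodes. Make one sample query for each node.

Follow the sampled actions from the root and then draw one further transition. This extends the trajectory by $g+1$ steps with the correct law. Since $k(g+1)\ge T+1$, the auditor obtains all state-action pairs at times $0,\dots,T$.

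Let $p_i$ be the law of this truncated trajectory under $\pi_i$. Later times carry discounted mass $\gamma^{T+1}$, so for $i\ne j$,

$$\mathrm{TV}(p_i,p_j)\ge\mathrm{TV}(d_i,d_j)-\gamma^{T+1}>\kappa.$$

Equation 2 gives $\sum\sqrt{p_ip_j}\le1-\kappa^2/2$. Apply Markov's inequality to each square-root likelihood ratio and take a union bound. Maximum likelihood then has error at most $Me^{-N\kappa^2/2}\le1/3$. □
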